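# A Phase Rule for Optimal Controls of Affine Systems Depending on Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the solutions of a smooth optimal control problem that is affine in a bounded control and depends on $m$ parameters, as happens at the lower level of a bilevel program. After a generic perturbation of the drift, there are at most $2^m$ optimal trajectories for every value of the parameters, and at most one outside a set of dimension at most $m-1$. Singular arcs and chattering are allowed. This is proved for mono-input minimum time problems whose controlled field has isolated zeros, and for fixed-horizon Mayer problems under two non-degeneracy conditions and the existence of a function increasing along the dynamics. In particular, a generic mono-input system in $\mathbb R^n$ joins any two distinct points by at most $4^n$ time-optimal controls. When a Mayer problem with free terminal point is regularized by small additional vector fields, the bound drops to $m+1$. A planar example attains both $2^m$ and $m+1$, and does so for all small perturbations.

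*Keywords:* Bilevel optimization, optimal control, generic uniqueness, singular trajectories, minimum time.

*2020 Mathematics Subject Classification:* 49K15, 49K40, 93B27.

## 1. Introduction

If an organism or a process is believed to behave optimally, its unknown constants $\theta\in\mathbb R^m$ can be estimated by fitting the solution of an optimal control problem (OCP) to measurements. Bayen and Mairet [2] approximate the resulting bilevel program by means of the regularization of Silva and Trélat [17]. Their convergence theorem assumes that, for every $\theta$, either the lower-level OCP has a unique solution or all its solutions are limits of regularized ones. They ask when this is the case, and they expect the regularized OCP to have a unique solution. The words "for every $\theta$" matter: the leader's optimum is not a random point, and it may lie exactly where the follower is indifferent, as in the example of Mirrlees [16]. The underlying question is how many solutions a typical family of OCPs can have at its worst parameter.

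For a generic $m$-parameter family of smooth functions on a compact manifold, the answer is Gibbs' phase rule: there are at most $m+1$ global minimizers. Extending a theorem of Mañé [15], Bernard and Contreras [4] proved the same bound for the ergodic minimizing measures of convex families of Tonelli Lagrangians; see also [3]. These are the results closest to ours. In optimal control, generic uniqueness from almost every initial point is known when the running cost is uniformly convex in the control [8, 9]. For a single affine problem, uniqueness is obtained in [11] by adding a generic linear functional of the control, which also makes the solution bang-bang. Generic time-optimal syntheses are classified in the plane [7]. In general dimension the structure of optimal controls is only partly understood [5], and we know of no generic bound on their number.

In this work we prove such a bound without describing the controls. Only the drift is perturbed, by an autonomous vector field independent of $\theta$. Our main result, Theorem 5.2, states that generically there are **at most $2^m$ optimal trajectories for every $\theta$**. Moreover, the parameters with more than $2^{k-1}$ of them form a set of dimension at most $m-k$. The theorem covers two classes of problems.

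- Mono-input minimum time problems with a smooth target, when the controlled field has isolated zeros. No controllability or normality is assumed, and the value function may be discontinuous.
- Fixed-horizon Mayer problems satisfying (A1)–(A3) below, with either a free terminal point or one input as above. These hypotheses hold for the resource allocation model of [2], and the theorem is false under (A1) alone.

For the regularized Mayer problem the bound is $m+1$ (Theorem 5.4). Both bounds are attained in a way that no small perturbation removes (Proposition 5.6). Thus Gibbs' rule fails for affine systems, because optimal trajectories can separate and merge again on a singular arc, and the regularization restores it. It also follows that none of the three properties discussed in [2] is generic.

The proof replaces the convex analysis of [3, 4] by a one-sided argument: a perturbation supported near any chosen point of an optimal trajectory lets that trajectory beat the optimal value. Several ingredients are classical. Covering exceptional sets by Lipschitz graphs is in the spirit of [3, 18], and the second-order variations are those of [1, Chapter 20]. Proposition 4.1 is a variant, with parameters and control bounds, of results of Bonnard and Kupka [6] and of Chitour, Jean and Trélat [10].

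Section 2 introduces the problem and the notion of genericity. Section 3 contains the perturbation argument, and Section 4 deals with singular trajectories. The main results and the examples are in Section 5. We close with some open questions.

## 2. The lower-level problem

We write $B[0,R]$ for a closed Euclidean ball and $\dim_H$ for Hausdorff dimension. Covectors are row vectors, and $[X,Y]:=DY\,X-DX\,Y$. Throughout, $n\ge2$, $m\ge 0$ and $r\ge2$ are integers, $\Theta\subset\mathbb R^m$ is open, and $U\subset\mathbb R^q$ is compact and convex with non-empty interior. The space of perturbations $E$ is the closure of $C_c^\infty(\mathbb R^n,\mathbb R^n)$ in the $C^r$ norm. It is a separable Banach space. For $(\theta,w)\in\Theta\times E$, consider

$$
\text{minimize }\ \phi_\theta(T,x(T))\quad\text{s.t.}\quad
\begin{cases}
\dot x=f_\theta(x)+w(x)+\sum_{i=1}^q u_i(t)g^i_\theta(x),\\
x(0)=\xi_\theta,\quad \psi_\theta(T,x(T))=0\in\mathbb R^d,\\
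T>0,\quad u\in L^\infty([0,T],U).
\end{cases}\tag{1}
$$

The data $f,g^i,\xi,\phi,\psi$ are $C^\infty$ in all their arguments, including $\theta$. Let $S(\theta,w)$ be the set of optimal trajectories, which may be empty. We work in one of two frameworks.

**(F1)** *Fixed horizon and free terminal point:* $d=1$ and $\psi_\theta=T-T_\theta$.

**(F2)** *One input and arbitrary terminal constraints:* $q=1$, $U=[-1,1]$, the zeros of each $g_\theta:=g^1_\theta$ are isolated, and $r\ge 2m+6n+2$.

The lower-level OCP of [2] is of type (F1) with $U=[-1,1]$. Its *regularization* is again of type (F1), with $U=B[0,1]\subset\mathbb R^n$ and controlled fields $g^1_\theta,\varepsilon g^2,\dots,\varepsilon g^n$ that span $\mathbb R^n$ at every point.

For fixed horizons we use the following hypotheses on a pair $(\theta,w)$.

**(A1)** The map $(T,x)\mapsto(\phi_\theta,\psi_\theta)$ is a submersion at the terminal pair of each optimal trajectory.

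**(A2)** There is $\tau\in C^1(\mathbb R^n)$ such that $\nabla\tau\cdot(f_\theta+w+\sum u_ig^i_\theta)>0$ for all $u\in U$, at each point of each optimal trajectory.

**(A3)** At these points, $f_\theta+w\notin\operatorname{span}\{g^1_\theta,\dots,g^q_\theta\}$.

**Remark 2.1.** In (F1), hypothesis (A1) means $\nabla_x\phi_\theta\ne0$. Hypotheses (A2)–(A3) hold as soon as one state variable has a derivative of constant sign in which the control does not appear. This is so for the accumulated growth in the microalgae model of [2]. If the three conditions hold for $w=0$ on compact sets of parameters and states, they hold there for all small $w$. □

**Definition 2.2.** A closed set $B\subset E$ is *thin* if there is a finite-dimensional subspace $E_0\neq\{0\}$ all of whose translates meet $B$ in Lebesgue null sets. A property holds for *generic* $w$ if it holds outside a countable union of thin sets. □

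Thin sets are nowhere dense. A generic property therefore holds on a residual set, which is also prevalent in the sense of [13].

**Lemma 2.3.** *Let $E=E_0\oplus E'$ with $E'$ closed and $\dim E_0=K\geq 1$. Let $\Lambda$ be a Lipschitz map from a subset of $\mathbb R^a\times E'$ to $E_0$. For $w=s+w'$, put $Z(w):=\{y\in\mathbb R^a\,;\ \Lambda(y,w')=s\}$. For generic $w$, the set $Z(w)$ is empty if $K>a$, and $\dim_HZ(w)\le a-K$ otherwise.*

*Proof.* Extend $\Lambda$ to a Lipschitz map on $\mathbb R^a\times E'$. For $R\in\mathbb N$, the compact set $Z_R(w):=Z(w)\cap B[0,R]$ is upper semicontinuous in $w$.

If $K>a$, the closed set $\{w\,;\ Z_R(w)\ne\emptyset\}$ is thin, because its slices $\Lambda(B[0,R],w')$ are null.

If $K\le a$, let $\alpha>a-K$ be rational. Then $\mathcal H^{\alpha+K}(B[0,R])=0$. By Eilenberg's inequality [12, 2.10.25], for each $w'$ we have $\mathcal H^\alpha(Z_R(s+w'))=0$ for a.e. $s$. The Hausdorff content $\mathcal H^\alpha_\infty$ can be computed with open covers, so the sets $\{w\,;\ \mathcal H^\alpha_\infty(Z_R(w))\ge1/i\}$ are closed. Hence they are thin, and it remains to take their union over $R,\alpha,i$. □

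**Lemma 2.4.** *Let $G$ be a $C^1$ map from an open subset of $\mathbb R^a\times E$ to $\mathbb R^K$, with $K>a$. For generic $w$, there is no $y$ such that $G(y,w)=0$ and $D_wG(y,w)$ is onto.*

*Proof.* By the implicit function theorem, near such a pair the zero set of $G$ is a Lipschitz graph as in Lemma 2.3. By separability, countably many such graphs suffice. □

## 3. Perturbation of optimal trajectories

After rescaling time to $[0,1]$, a process is a point $c=(T,u)$ of the convex set $\mathcal C:=(0,\infty)\times L^\infty([0,1],U)$. We treat the cost level $v$ as one more parameter. For $\eta=(\theta,v,w)$, put

$$F(\eta,c):=\big(\phi_\theta(T,x(T))-v,\ \psi_\theta(T,x(T))\big)\in\mathbb R\times\mathbb R^{d}.$$

This map is $C^2$ on the open set of those $(\eta,T,u)$, with $u\in L^\infty([0,1],\mathbb R^q)$, for which the trajectory exists. Let $e:=(1,0)\in\mathbb R\times\mathbb R^d$ and

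$$
\begin{aligned}
\Gamma&:=\{\eta\,;\ (1)\text{ has a solution and its value is }v\},\\
\Omega&:=\{\eta\,;\ F(\eta,c)=-\sigma e\text{ for some }c\in\mathcal C,\ \sigma>0\}.
\end{aligned}
$$

Optimality means that $\Gamma\cap\Omega=\emptyset$.

Fix $\eta\in\Gamma$ and an optimal process $c$, so that $F(\eta,c)=0$. Derivatives of $F$ are taken at $(\eta,c)$. Call a control variation $a$ *critical* if $c\pm(0,a)\in\mathcal C$ and $D_uF\,a=0$. The variation $a=0$ is allowed. For critical $a$, define the convex cone

$$\mathcal K_a:=\{D_cF\,b+\kappa D^2_uF(a,a)+\sigma e\ ;\ b\in\mathbb R_+(\mathcal C-c),\ \kappa\ge0,\ \sigma>0\}.$$

**Definition 3.1.** An optimal trajectory is *flexible* if it is injective, $(\phi_\theta,\psi_\theta)$ is a submersion at its terminal pair, and $\mathcal K_a$ has non-empty interior for some process generating it and some critical $a$. □

**Lemma 3.2.** *Let $(\delta_i)$ be bounded in $\mathbb R^{m+1}\times E$ and let $t_i\downarrow0$. If $D_\eta F\,\delta_i\to\zeta$ and $-\zeta\in\operatorname{int}\mathcal K_a$, then $\eta+t_i\delta_i\in\Omega$ for large $i$.*

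*Proof.* Choose a simplex $\Delta\subset\mathcal K_a$ with $-\zeta$ in its interior. Interpolating from the vertices, write each $z\in\Delta$ as

$$z=D_cF\,b(z)+\kappa(z)D_u^2F(a,a)+\sigma(z)e,$$

where $b,\kappa,\sigma$ are affine in $z$, with $\kappa\geq0$ and $\sigma>0$. Set

$$c_i(z):=c+\sqrt{2t_i\kappa(z)}\,(0,a)+t_ib(z).$$

By convexity, $c_i(z)\in\mathcal C$ for all $z\in\Delta$ when $i$ is large. Since $D_uF\,a=0$, Taylor's formula gives

$$t_i^{-1}F(\eta+t_i\delta_i,c_i(z))+\sigma(z)e\longrightarrow\zeta+z\quad\text{uniformly on }\Delta.$$

By Brouwer's theorem, the left-hand side has a zero in $\Delta$ for large $i$. This is the claim. □

Fix a smooth function $\beta_0$ that is positive on the open unit ball and zero elsewhere. Let $\mathcal B\subset E$ be the countable set of fields $\beta_0((\cdot-x_0)/\rho)\,b$ with $x_0,b\in\mathbb Q^n$ and rational $\rho>0$.

**Lemma 3.3.** *Let $x$ be flexible, with $c$ and $a$ as in Definition 3.1. Every neighborhood of every point $x(t_0)$ contains the support of some $h\in\mathcal B$ such that $-D_wF\,h\in\operatorname{int}\mathcal K_a$.*

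*Proof.* Take $\beta=\beta_0((\cdot-x_0)/\rho)$ with rational center and radius and with $\beta(x(t_0))>0$. Let $\Phi$ be the transition matrix of the linearized system. The derivative of $x(T)$ with respect to $w$ in the direction $\beta b$ is

$$\Big(\int_0^T\beta(x(t))\Phi(T,t)\,dt\Big)b.$$

Since $x$ is injective, the support of $\beta\circ x$ shrinks to $\{t_0\}$ as $\rho\to0$. The matrix in parentheses is therefore invertible for small $\rho$. By the submersion property, the linear map $(\lambda,b)\mapsto\lambda\,\partial_TF-D_wF(\beta b)$ is then onto $\mathbb R^{1+d}$.

The set $\operatorname{int}\mathcal K_a$ is invariant under translations along $\partial_TF$. Hence the vectors $b$ with $-D_wF(\beta b)\in\operatorname{int}\mathcal K_a$ form a non-empty open set, which contains a rational vector. □

Call a sequence of curves $x_1,\dots,x_K$ a *chain of length $K$* if each $x_j$ passes through a point of $\mathbb R^n$ lying on none of $x_1,\dots,x_{j-1}$. Gibbs' rule holds for chains.

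**Proposition 3.4.** *For generic $w$ and every $k\ge1$, the set of $\theta$ for which $S(\theta,w)$ contains a chain of $k+1$ flexible trajectories is empty if $k>m$, and has Hausdorff dimension at most $m-k$ otherwise.*

*Proof.* Put $K:=k+1$. Let $\eta\in\Gamma$ admit such a chain $x_1,\dots,x_K$, with processes $c_j$ and cones $\mathcal K^j$, and write $A_j:=D_\eta F(\eta,c_j)$. Lemma 3.3 provides fields $h_j\in\mathcal B$, with $h_j$ supported away from $x_1,\dots,x_{j-1}$, such that

$$-A_jh_j\in\operatorname{int}\mathcal K^j,\qquad A_jh_i=0\quad\text{for }i>j.\tag{2}$$

We have $A_jh_j\ne0$, since otherwise Lemma 3.2 with $\delta_i=0$ would give $\eta\in\Omega$. So $h=(h_1,\dots,h_K)$ is linearly independent.

For each independent $K$-tuple $h$ in $\mathcal B$, fix a closed complement $E'$ of its span. Write $w=\sum s_ih_i+w'$ and $\eta=(y,s)$, where $y=(\theta,v,w')$. For an integer $M\ge1$, consider the bounded sets of directions

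$$D_j(M):=\{(\delta y,\delta s)\ ;\ \|\delta y\|\le1/M,\ \ \delta s_j=1,\ \ |\delta s_i|\le M^{i-j}\text{ for all }i\}.$$

By (2), $A_jD_j(M)$ lies within $O(1/M)$ of $A_jh_j$. Choose $M$ such that the closure of $-A_jD_j(M)$ is contained in $\operatorname{int}\mathcal K^j$ for all $j$. There is then an integer $L\geq1$ such that

$$\eta+t\delta\in\Omega\qquad\text{for all }\ 0<t\le1/L,\quad\delta\in\textstyle\bigcup_jD_j(M).\tag{3}$$

Indeed, a sequence of counterexamples would have a subsequence with fixed $j$ along which $A_j\delta$ converges, contradicting Lemma 3.2.

Now fix $h,M,L$ and a cube of side $1/L$ from a grid in $\mathbb R^K$. Let $\Gamma'$ be the set of all $(y,s)\in\Gamma$ that satisfy (3) and have $s$ in this cube. Countably many such sets cover all the points $\eta$ under consideration. We claim that $s$ is a Lipschitz function of $y$ on $\Gamma'$.

Take $(y,s),(\tilde y,\tilde s)\in\Gamma'$ with $s\ne\tilde s$, and let $j$ maximize $M^{-j}|\tilde s_j-s_j|$. Exchanging the two points if necessary, we have $t:=\tilde s_j-s_j\in(0,1/L]$ and $|\tilde s_i-s_i|\le M^{i-j}t$ for all $i$. If $\|\tilde y-y\|\le t/M$, then (3) gives $(\tilde y,\tilde s)\in\Omega$, which is impossible. Therefore

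$$\max_i|\tilde s_i-s_i|\le M^{K-1}t\le M^K\|\tilde y-y\|.$$

This proves the claim. Apply Lemma 2.3 to each $\Gamma'$, with the $m+1$ variables $(\theta,v)$, and project onto $\theta$. □

In (F1), the cone $\mathcal K_0\subset\mathbb R^2$ contains the open half-plane $\mathbb R\,\partial_TF+(0,\infty)e$. So, under (A1), every injective optimal trajectory is flexible. With terminal constraints, $\mathcal K_0$ may have empty interior, and we turn to this case next.

## 4. Singular trajectories of mono-input systems

In this section we assume (F2) and write $f$ for $f_\theta+w$ and $g$ for $g_\theta$. A *singular covector* along a trajectory $x$ with control $u$ is a non-zero solution of $\dot p=-p\,(Df+uDg)(x)$ such that $p\cdot g(x)=0$ on all of $[0,T]$.

**Proposition 4.1.** *For generic $w$, the following holds for every $\theta$ and every injective trajectory that has a singular covector $p$. The covector $p$ is unique up to a factor, and there is a time interval on which $u$ is continuous, $|u|<1$, $g(x)\neq0$ and $p\cdot[g,[g,f]](x)\ne0$.*

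*Proof.* Let $\nu:=m+3n+1$, so that $r\ge2\nu$. For a time-dependent field $Y$ we have $\frac d{dt}(p\cdot Y)=p\cdot\mathcal DY$, where $\mathcal DY:=\partial_tY+[f+ug,Y]$. For $2\le j\le\nu+1$, define formally

$$Y_j:=\mathcal D^jg,\qquad Z_j:=\mathcal D^{j-2}[g,[g,f]].$$

These are polynomials in $u,\dot u,\dots,u^{(\nu-1)}$, in the derivatives of $g$, and in those of $f$ up to order $j$. With $X:=f+ug$, induction shows that the terms containing derivatives of $f$ of order $j$ are, respectively,

$$-D^jf(X,\dots,X,g)\qquad\text{and}\qquad D^jf(X,\dots,X,g,g).\tag{4}$$

The corresponding term of $\operatorname{ad}_g^jf$ is $D^jf(g,\dots,g)$.

Consider the following systems of equations at a point $x$, where $j$ ranges over $2,\dots,\nu+1$ and $p\ne0$:

- (a) $p\cdot\operatorname{ad}^j_gf=0$, with $g\ne0$;
- (b) $p\cdot\operatorname{ad}_{f+\bar ug}^jg=0$ for a fixed $\bar u\in\{-1,0,1\}$, with $f,g$ independent;
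- (c) $p\cdot Y_j=\tilde p\cdot Y_j=0$, with $f,g$ independent and $p,\tilde p$ independent;
- (d) $p\cdot Y_j=p\cdot Z_j=0$, with $f,g$ independent.

Systems (a) and (b) have $\nu$ equations in the $m+2n$ unknowns $(\theta,x,p)$. Systems (c) and (d) have $2\nu$ equations in at most $m+3n+\nu$ unknowns, counting $u,\dots,u^{(\nu-1)}$ as independent variables. All equations are $C^1$ in the unknowns and $w$, because $\nu+1<r$.

Their derivative with respect to $w$ is onto. To see this, vary only the tensor $D^jw(x)$. The equations of index less than $j$ do not change. By (4), those of index $j$ change by independent linear forms in this tensor. The derivative is thus block triangular with surjective diagonal blocks. By Lemma 2.4, for generic $w$ none of the systems has a solution. Fix such a $w$.

*Step 1.* Since $x$ is injective and the zeros of $g$ are isolated, $g(x)\ne0$ on some interval. Suppose that $f$ and $g$ are collinear throughout this interval. Then $x$ covers a non-trivial arc of an integral curve of $g$ along which $f$ is collinear with $g$. Straightening $g$ shows that all the $\operatorname{ad}_g^jf$ are collinear with $g$ on this arc. Any non-zero covector orthogonal to $g$ then solves (a), a contradiction. Hence $f$ and $g$ are independent on some interval $I$.

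*Step 2.* Consider the brackets $B=[X_1,[\dots,[X_i,g]]]$ of order $i\ge0$, with $X_1,\dots,X_i\in\{f,g\}$. By (b) with $\bar u=0$, some bracket of order at most $\nu+1$ has $p\cdot B\not\equiv0$ on $I$. Taking the least such order, we find $B$ of order at most $\nu$ such that $p\cdot B\equiv0$ on $I$, while $p\cdot[f,B]$ and $p\cdot[g,B]$ do not both vanish identically. Differentiation gives

$$p\cdot[f,B]+u\,p\cdot[g,B]=0\quad\text{a.e. on }I,$$

so $p\cdot[g,B]\not\equiv0$. After shrinking $I$, the control is a function of $(x,p)$ of class $C^{r-\nu-1}$. Substituting it into the state and adjoint equations shows that $u\in C^{\nu-1}(I)$.

*Step 3.* Every singular covector now annihilates all the $Y_j$ on $I$. Since (c) has no solution, $p$ is unique up to a factor. By (b), the continuous function $u$ is not identically $1$ or $-1$ on $I$, so $|u|<1$ on a subinterval. By (d), $p\cdot[g,[g,f]]$ does not vanish identically there, and we shrink the interval once more. □

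**Proposition 4.2.** *Under* (F2), *for generic $w$ and every $\theta$ satisfying* (A1), *every injective optimal trajectory is flexible.*

*Proof.* Take $w$ as in Proposition 4.1. The cone $\mathcal K_0$ spans $W:=\mathbb Re+\operatorname{Im}D_cF$. If $W=\mathbb R^{1+d}$, we are done.

Otherwise, let $(0,\lambda)\ne0$ annihilate $W$, and let $p$ solve the adjoint equation with $p(T)=\lambda D_x\psi_\theta$. Variations of $u$ give $p\cdot g\equiv0$. If $p(T)$ were zero, the variation of $T$ would give $\lambda\,\partial_T\psi_\theta=0$, contradicting (A1). Thus $p$ is a singular covector and the linear map $\lambda\mapsto p$ is injective. By Proposition 4.1, $W$ is a hyperplane. It remains to find a critical $a$ with $(0,\lambda)\cdot D^2_uF(a,a)\ne0$.

Let $I$ be a compact interval of small length $\ell$ inside the interval given by Proposition 4.1. Near $x(I)$, use coordinates in which $g=e_1$, so that $[g,[g,f]]=\partial_1^2f$. We return to the original time scale and take $a=\dot y$, with $y$ smooth and supported in $I$. Let $x'$ and $x''$ be the first and second variations of the trajectory in the direction $a$.

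The condition $x'(T)=0$ consists of $n$ linear equations, so some $y\ne0$ satisfies it. After scaling $y$, the variation $a$ is critical. The first variation vanishes outside $I$. On $I$ it equals $ye_1+\zeta$, where $\dot\zeta=Df\,\zeta+y\,\partial_1f$, so that

$$\|\zeta\|_\infty\le C\|y\|_{L^1}\le C\sqrt\ell\,\|y\|_{L^2}.$$

The quantity $p\cdot x''$ is zero before $I$ and constant after $I$. At the ends of $I$ it does not depend on the coordinates, since $x'=0$ there. On $I$ its derivative is $p\cdot D^2f(x',x')$. Using $x'(T)=0$, we obtain

$$(0,\lambda)\cdot D_u^2F(a,a)=p(T)\cdot x''(T)=\int_I(p\cdot\partial_1^2f)\,y^2\,dt+O\big(\ell\,\|y\|^2_{L^2}\big).$$

This is non-zero when $\ell$ is small. □

## 5. Multiplicity analysis and examples

Call a set $S$ of curves *separated* if any two distinct members $x,\tilde x$ pass through points $z,\tilde z$, respectively, such that no member of $S$ visits both $z$ and $\tilde z$.

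**Lemma 5.1.** *For $k\geq0$, a separated set with more than $2^{k-1}$ elements contains a chain of length $k+1$.*

*Proof.* This is clear for $k=0$. For $k\ge1$, take $x,\tilde x,z,\tilde z$ as in the definition, and split $S$ into the curves that miss $z$ and those that visit $z$. One part has more than $2^{k-2}$ elements, and by induction it contains a chain of length $k$. If it is the first part, append $x$ to the chain. If it is the second, all its curves miss $\tilde z$, and we append $\tilde x$. □

We can now prove the main result.

**Theorem 5.2.** *Consider either of the following cases.*

(i) *Fixed horizon. Either* (F1) *or* (F2) *holds, and the first component of $\psi_\theta$ is $T-T_\theta$. Let $\Theta_w$ be the set of $\theta$ such that $(\theta,w)$ satisfies* (A1)–(A3).

(ii) *Minimum time.* (F2) *holds, $\phi_\theta=T$, the map $\psi_\theta$ is independent of $T$ and is a submersion on its zero set, and $\psi_\theta(\xi_\theta)\ne0$. Let $\Theta_w:=\Theta$.*

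*Then, for generic $w$,*

$$\operatorname{card}S(\theta,w)\le2^m\qquad\text{for every }\theta\in\Theta_w,$$

*and, for $1\le k\le m$,*

$$\dim_H\{\theta\in\Theta_w\ ;\ \operatorname{card}S(\theta,w)>2^{k-1}\}\le m-k.$$

*Proof.* Hypothesis (A1) holds on $\Theta_w$ in both cases. It suffices to show that, for $\theta\in\Theta_w$, the optimal trajectories are injective and form a separated set. Indeed, for generic $w$ they are then flexible, by the end of Section 3 or by Proposition 4.2. The conclusions follow from Lemma 5.1 and Proposition 3.4, the first one with $k=m+1$.

(i) By (A2), $\tau\circ x$ is increasing and bi-Lipschitz for each optimal $x$. So $x$ is injective and meets each level set of $\tau$ at most once. Let $x\ne\tilde x$ be optimal, with $\tau(\tilde x(T))\le\tau(x(T))$. Define the bi-Lipschitz function $\alpha$ by $\tau(x(\alpha(t)))=\tau(\tilde x(t))$.

Suppose that $\tilde x=x\circ\alpha$. Comparing velocities shows that $(1-\dot\alpha)(f_\theta+w)$ lies in the span of the $g^i_\theta$ almost everywhere. Then (A3) gives $\dot\alpha=1$, so $\tilde x=x$, a contradiction. Hence, for some $t$, the points $x(\alpha(t))$ and $\tilde x(t)$ are distinct and lie on the same level set. No optimal trajectory visits both.

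(ii) Suppose that $x,\tilde x$ are optimal, possibly equal, and that $x(t)=\tilde x(t')$ with $t<t'$. Following $x$ up to $t$ and then $\tilde x$ from $t'$ reaches the target sooner, which is impossible. Each point is therefore visited at only one time, the same for all optimal trajectories. This gives injectivity. It also shows that, if $x(t)\ne\tilde x(t)$, no optimal trajectory visits both points. □

**Corollary 5.3.** *Let $f,g$ be smooth vector fields on $\mathbb R^n$, where $g$ has isolated zeros, and let $r\ge10n+2$. For generic $w$, the system $\dot x=f+w+ug$, $|u|\le1$, has at most $4^n$ time-optimal controls from any point to any other point. The pairs of points with more than one such control form a set of Hausdorff dimension at most $2n-1$.*

*Proof.* Apply case (ii) with the two endpoints as parameters, so that $m=2n$. An injective trajectory meets the zeros of $g$ finitely many times, and so determines its control almost everywhere. □

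The regularized problem obeys a much smaller bound.

**Theorem 5.4.** *Assume* (F1). *For generic $w$ and every $\theta$ satisfying* (A1)–(A2), *the optimal trajectories have at most $m+1$ distinct terminal points. For the regularized problem with a fixed $\varepsilon>0$, under the same conditions, $\operatorname{card}S(\theta,w)\le m+1$.*

*Proof.* Optimal trajectories are injective by (A2), hence flexible. Take optimal trajectories $x_1,\dots,x_K$ with distinct terminal points, ordered so that $\tau(x_j(T))$ is non-decreasing. If $x_j(T)=x_i(t)$ with $i<j$, the monotonicity of $\tau\circ x_i$ forces $t=T$, which is excluded. So the $x_j$ form a chain, and Proposition 3.4 gives $K\le m+1$.

For the regularized problem, the maximum principle provides a costate with $p(T)=-\nabla_x\phi_\theta^\top\ne0$. Let $G(x)$ be the invertible matrix whose columns are the controlled fields. The optimal control is $(pG(x))^\top/\|pG(x)\|$; see [2, Proposition 3.1]. Thus $(x,p)$ solves a locally Lipschitz differential equation on $\{p\ne0\}$, and is determined by $x(T)$. □

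**Remark 5.5.** In (F1), hypotheses (A2)–(A3) can be dropped from both theorems if $w$ is allowed to depend on time. Adjoin a variable $x_0$ with $\dot x_0=1$, and restrict $E$ and $\mathcal B$ to fields with zero $x_0$-component. Then (A2)–(A3) hold with $\tau=x_0$. The linear map in the proof of Lemma 3.3 is still onto $\mathbb R^2$, since $\nabla_x\phi_\theta\ne0$, and nothing else changes. □

### 5.1. The bounds $2^m$ and $m+1$ are attained

Let $\zeta:\mathbb R^2\to[0,1]$ be smooth, even in its first variable, equal to $1$ on $[-1,1]^2$ and supported in $[-2,2]^2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, non-zero and supported in $[-\frac12,\frac12]$. For $m\geq1$ and $\theta\in\Theta:=(-\frac32,\frac32)^m$, put

$$\ell_\theta(y,z):=1+y^2+\sum_{i=1}^m\big(60\,\zeta(y,z-10i)+\theta_i\,\chi(z-10i)\,y\big)\ \ge\ \tfrac7{16}.$$

Consider the planar problem

$$\text{minimize }-z(T)\quad\text{s.t.}\quad\dot y=\frac u{\ell_\theta},\quad\dot z=\frac1{\ell_\theta},\quad|u|\le1,\quad y(0)=z(0)=0.\tag{5}$$

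The horizon $T$ is fixed so large that the control $u=0$ gives $z(T)>10m+10$. We regularize with $g^2=(0,1)^\top$. For small $w$, problem (5) satisfies (A1)–(A3) for all $\theta$, with $\tau=z$. Its regularization satisfies (A1)–(A2) if $\varepsilon$ is also small. Let $Q:=[-1,1]^m$.

**Proposition 5.6.** *For every sufficiently small $w\in E$, problem* (5) *perturbed by $w$ has at least $2^m$ optimal trajectories for some $\theta\in Q$. For all sufficiently small $w$ and $\varepsilon>0$, its regularization has at least $m+1$ optimal trajectories for some $\theta\in Q$.*

*Proof.* All the curves considered stay in a fixed compact set. For small $w$, we may therefore take $z$ as the independent variable:

$$\frac{dy}{dz}=\frac{u+\ell_\theta w_1}{1+\ell_\theta w_2},\qquad\frac{dt}{dz}=\ell^w_\theta:=\frac{\ell_\theta}{1+\ell_\theta w_2}.$$

An optimal trajectory is a fastest path to its terminal level of $z$. Put $z_j:=10j+5$ for $0\le j\le m$, and $I_i:=[z_{i-1},z_i]$. Let $V_i^\pm(\theta_i,w)$ be the least time needed to cross $I_i$, with free ends and subject to $\pm y(10i)\in[0,3]$.

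Parametrize these paths by $y(10i)$ and $u$. By weak-* compactness of the controls, the minima are attained and are continuous in $(\theta,w)$, and the sets of minimizing paths are upper semicontinuous in the uniform norm. The same is true for (5). Below, a *minimizer* is an optimal path for any of these problems, and $\theta\in Q$.

*1. The case $w=0$.* Define the 1-Lipschitz function

$$b(z):=\min\big\{2,\ \big(4-\operatorname{dist}(z,\{10,20,\dots,10m\})\big)_+\big\}.$$

Where $|y|\ge b(z)$, the function $\ell_\theta$ increases strictly with $|y|$. Truncating a path to $[-b,b]$ therefore makes it strictly faster, unless it leaves the path unchanged. So all minimizers satisfy $|y|\le b$, and in particular $y=0$ for $|z-z_j|\le1$.

The paths $\pm b$ cross $I_i$ in time at most $52$. A path with $|y(10i)|\le\frac12$ needs time at least $60$. So minimizers satisfy $|y(10i)|>\frac12$, and $y$ has constant sign on the support of $\chi(\cdot-10i)$.

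Reflecting a path on $I_i$ only changes the sign of the term containing $\theta_i$. Consequently, when $\theta_i=\pm1$, the difference $V_i^+-V_i^-$ has the sign of $\theta_i$, and the solutions of (5) satisfy $\theta_i\,y(10i)<-\frac12$.

*2. Merging for small $w$.* The sign of $V_i^+-V_i^-$ at $\theta_i=\pm1$ persists. By upper semicontinuity, all minimizers satisfy $\frac14<|y(10i)|<3$, as well as $|y|<\frac14$ for $|z-z_j|\le1$. The solutions of (5) go beyond the level $z_m+1$.

On the square $|y|\le1$, $|z-z_j|\le1$, the function $\ell_\theta^w$ is $C^2$-close to $1+y^2$. It is thus strictly convex in $y$, with minimum on a $C^1$ curve $\bar y(z)$ satisfying $|\bar y|,|\bar y'|<\frac14$. All slopes in $[-\frac34,\frac34]$ are admissible on this square.

For $|z-z_j|\le1$, truncate a minimizer between the curves $\bar y(z)\pm\frac12|z-z_j|$. The path is unchanged at $|z-z_j|=1$ and remains admissible. If it changes at all, it becomes strictly faster. Hence every minimizer defined at $z_j$ satisfies

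$$y(z_j)=\bar y(z_j).\tag{6}$$

*3. Counting.* By the intermediate value theorem, choose each $\theta_i\in[-1,1]$ so that $V_i^+=V_i^-$. Take a solution of (5) for this $\theta$. On each $I_i$, replace it by a minimizer for either $V_i^+$ or $V_i^-$. The pieces fit together by (6), and no time is lost. This produces $2^m$ distinct optimal trajectories.

*4. The regularized problem.* The regularized problem admits the controls $(u,0)$. By the same compactness argument, its solutions accumulate only at solutions of the unperturbed problem (5) as $(\varepsilon,w)\to0$, uniformly in $\theta\in Q$. So, for small $(\varepsilon,w)$, they satisfy $|y(10i)|>\frac14$, and $\theta_i\,y(10i)<0$ when $\theta_i=\pm1$.

For $\sigma\in\{-1,1\}^m$, let $C_\sigma$ be the set of $\theta\in Q$ for which some solution has $\operatorname{sign}y(10i)=\sigma_i$ for all $i$. These sets are closed, they cover $Q$, and none meets two opposite faces of $Q$. Lebesgue's covering theorem [14, Chapter IV] states that any such finite cover has a point lying in $m+1$ of its sets. At that point there are $m+1$ solutions. □

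**Remark 5.7.** Proposition 5.6 shows that the uniqueness hypotheses (H) and (H$_\varepsilon$) of [2] fail on an open set of drifts. Hypothesis (H″) of [2] asks that every optimal trajectory be the limit, as $\varepsilon\downarrow0$, of regularized solutions with the same $\theta$. For $m\ge2$ it fails in (5) for generic small $w$. Indeed, some $\theta$ has $2^m>m+1$ optimal trajectories, whereas Theorem 5.4 allows at most $m+1$ regularized ones for each small $\varepsilon=1/i$. □

### 5.2. Hypothesis (A1) alone is not enough

Let $a_\theta(y):=(y^2-1)^2+\theta_1+\theta_2y$ for $\theta\in\mathbb R^2$, and consider

$$\text{minimize }(y(5)-2)^2-z(5)\quad\text{s.t.}\quad\dot y=u,\quad\dot z=(u-1)\,a_\theta(y),\quad|u|\le1,\tag{7}$$

with initial point $(-2,0)$. The terminal cost has no critical point.

**Proposition 5.8.** *For every sufficiently small $w\in E$, problem* (7) *perturbed by $w$ has a continuum of optimal trajectories for some $\theta$.*

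*Proof.* All trajectories stay in $|y|\le10$. Let $z=\gamma(y)$ be the integral curve of $(1,0)^\top+w$ through the initial point. It does not depend on $\theta$, and $\gamma'$ is uniformly small.

Choose $\theta$ so that $-\theta_1-\theta_2y$ is a supporting line at $0$ of the convex envelope of $(y^2-1)^2-\gamma'(y)$ on $[-10,10]$. Then $a_\theta-\gamma'\ge0$ on this interval, with equality at two points $y_\pm$ close to $\pm1$. The function $Z:=z-\gamma(y)$ satisfies

$$\dot Z=\big(w_2-\gamma'(1+w_1)\big)-(1-u)(a_\theta-\gamma').$$

The first term vanishes when $Z=0$, so it is $O(|Z|)$. Gronwall's lemma gives $Z\le0$. The cost is therefore at least the minimum of $(y-2)^2-\gamma(y)$, which is attained at some $y^*$ close to $2$.

The control $u=1$ follows the curve and reaches $(y^*,\gamma(y^*))$ at a time $T_0$ close to $4$. On the way it passes through the two points $(y_\pm,\gamma(y_\pm))$, which are equilibria for $u=-w_1$. The spare time $5-T_0$ can be divided between them in any proportion. □

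## 6. Concluding remarks

Uniqueness at every parameter cannot be expected of an affine lower-level OCP, even after regularization. Under the hypotheses of Theorem 5.2, what holds generically is that the follower chooses among at most $2^m$ trajectories. For the Mayer problems of Theorem 5.4 with the additional hypothesis (A3), any excess over $m+1$ is due to trajectories that end at the same point. The regularization excludes this by restoring backward uniqueness in the state-costate system.

Being generic, these results do not certify a given unperturbed model, and several questions remain open. We have shown that $2^m$ is optimal for Mayer problems with $n=2$. Merging should be harder for one input in higher dimension, so a smaller bound depending on $n$ may hold, and we do not claim that $4^n$ is optimal in Corollary 5.3. For several inputs with terminal constraints, Proposition 3.4 applies as it stands, but an analogue of Proposition 4.2 is still needed.
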